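# Sharp Horizon-Uniform Bounds for Target Controllability Scores on Diffusive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much reachable volume can be gained by optimizing the allocation of nodewise inputs for $m$ target nodes of a diffusive linear network. We assume that the system matrix has a nonpositive diagonal and is column diagonally dominant after a positive weighting of the nodes. We compare the output controllability Gramian of any allocation with that of any positive allocation on the targets, and bound each generalized eigenvalue by a ratio of weighted partial sums, uniformly in the horizon. The case of equal node weights includes all undirected Laplacian and compartmental networks. In this case, no allocation over the entire network improves on the Gramian determinant of uniform target actuation with the same budget by more than the factor $m^m/m!$. Hence uniform actuation with $\mathrm e$ times the budget reaches a larger volume than the optimal allocation. The factor is sharp on weighted paths. For undirected Laplacian networks, this gives the exact worst-case loss of the target-only approximation to the volumetric score, whereas the loss for the average-energy score is unbounded even with two targets. Finally, we prove that both target scores converge as the horizon grows on every directed or undirected Laplacian network, and that each can fail to converge on an unstable network.

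**Index Terms**—Actuator placement, controllability score, diagonal dominance, partial balayage, target control

## I. Introduction

An intervention in a large network usually aims at a few designated nodes [2]. Its cost depends on where the inputs are applied and how strong they are, and controllability Gramians measure this dependence [3], [4]. For target control, optimal driver nodes have been characterized when there is a single target [5], and graph-based selection methods have been proposed for several targets [6]. For consensus dynamics, Roy and Xue [7] bounded the entries and the largest eigenvalue of the target Gramian in terms of a cutset separating the inputs from the targets.

Controllability scoring replaces the selection of inputs by the allocation of a budget. Sato and Terasaki [8] defined the volumetric controllability score (VCS) and the average-energy controllability score (AECS) as the allocations that optimize the determinant and the inverse trace of the Gramian. These correspond to D- and A-optimal experimental designs [9]. When the system matrix is symmetric, the full-state VCS is uniform [10]. Sato [1] extended both scores to target nodes and showed by example that this uniformity is then lost.

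Since target scores depend on the whole network, [1] also proposed a reduced model that keeps only the targets. Its performance guarantee requires a relative Gramian error below one. For undirected Laplacian dynamics, the available bound on the absolute error is $T^2\|A_{12}\|$, where $T$ is the horizon and $A_{12}$ is the coupling from the other nodes into the targets. The guarantee is therefore lost at long horizons. A horizon-robust theory for marginally stable or unstable systems is posed as an open problem in [1]. For full-state scores, Umezu and Sato [11] proved convergence as $T\to\infty$ when a limiting problem has a unique solution, but their argument does not apply directly to targets.

Two questions follow. First, how much can knowledge of the whole network improve an allocation, and is there a bound that holds at all horizons? Second, do infinite-horizon target scores exist?

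For the first question, monotonicity of the Gramian shows that uniform actuation of $m$ targets matches the target VCS if it receives $m$ times the budget. We show that on undirected diffusion networks, $\mathrm e\approx2.718$ times the budget always suffices. Our contributions are as follows.

1. Under weighted column diagonal dominance, we prove a comparison theorem for the Gramians of an arbitrary nodewise allocation and a positive allocation on the targets (Theorem 1). It bounds every generalized eigenvalue at every horizon. For allocations on the targets, the resulting worst-case determinant ratio is exact (Theorem 2).

2. For equal node weights, we show that the $k$th generalized eigenvalue relative to uniform target actuation is at most $m/k$. We compute the worst-case volumetric loss of every positive allocation on the targets. The uniform allocation is the unique minimizer of this loss, with value $m^m/m!$ (Theorem 3).

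3. For undirected Laplacian networks, we obtain the exact worst-case loss of the reduced VCS of [1], with no condition on the coupling or the horizon. In contrast, every rule based only on the target block loses at least a factor $m$ in average energy in the worst case, and the loss of the reduced AECS is unbounded (Corollary 2 and Proposition 1).

4. We prove that both target scores converge under weighted row or column diagonal dominance, without assuming uniqueness for a limiting problem (Theorem 4). This covers every directed Laplacian network. Three-node examples show that convergence can fail for unstable systems.

The comparison theorem uses partial balayage, a method of potential theory that spreads a mass distribution until it lies below a prescribed density [12]. Its discrete form is the divisible sandpile [13], and it has been used to prove weak-type inequalities in harmonic analysis [14]. The spreading procedure is therefore not new. Our contribution is to apply it to input allocations, where each saturated target accounts for one generalized eigenvalue.

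Section II describes the setting. Section III proves the comparison theorem and its sharpness. Section IV applies it to uniform and target-only allocations. Section V treats the infinite horizon, and Section VI concludes.

*Notation:* We write $\mathbb R^n_+$ and $\mathbb R^n_{>0}$ for the nonnegative and positive vectors, $\Delta_n$ for the probability simplex, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise, and $\alpha(H):=\sum_{i\in H}\alpha_i$. The symbol $\preceq$ denotes the Loewner order. If $X$ has real spectrum, $\lambda_k(X)$ is its $k$th largest eigenvalue. The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Frobenius norm is $\|\cdot\|_{\rm F}$. A Laplacian is a matrix with nonpositive off-diagonal entries and zero row sums. It is undirected if it is symmetric.

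## II. Target Controllability Scoring on Diffusive Networks

### A. Target Scores and Their Reduced Versions

Let $V=\{1,\dots,n\}$ be the node set, let $S=\{1,\dots,m\}$ be the target set, and put $C=(I_m\ \ 0)$. For $p\in\mathbb R^n_+$, consider
$$
\dot x=Ax+\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_n})\,u
$$
with output $Cx$. Its output controllability Gramian is
$$
W(p,T):=\int_0^T C\mathrm e^{At}\operatorname{diag}(p)\,\mathrm e^{A^\top t}C^\top\,\mathrm dt. \tag{1}
$$
We use the same formula for signed $p$. We identify $\mathbb R^m$ with the vectors supported on $S$, so that $\Delta_m\subseteq\Delta_n$. The uniform target allocation is $\bar p:=\mathbf 1/m\in\Delta_m$. For $q\in\mathbb R^m_{>0}$, the integrand in (1) is positive definite at $t=0$, so $W(q,T)\succ O$.

Define
$$
f_T(p):=-\log\det W(p,T),\qquad g_T(p):=\operatorname{tr}W(p,T)^{-1},
$$
with value $+\infty$ when the Gramian is singular. The set of outputs reachable with unit energy has volume proportional to $\sqrt{\det W(p,T)}$. The mean energy needed to reach a point of the unit sphere is $g_T(p)/m$.

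Following [1], a *target VCS* is a minimizer of $f_T$ over $\Delta_m$, and a *target AECS* is a minimizer of $g_T$ over $\Delta_m$. Both exist by compactness and lower semicontinuity. The *reduced VCS* and *reduced AECS* are defined in the same way for the $m$-node system with matrix $A_{11}:=CAC^\top$.

### B. Diagonally Dominant Networks

**Assumption 1.** There is $w\in\mathbb R^n_{>0}$ such that
$$
w_ia_{ii}+\sum_{j\ne i}w_j|a_{ji}|\le0\qquad(i\in V). \tag{2}
$$

This assumption includes the following models.

- If $-A$ is an undirected or weight-balanced Laplacian, then (2) holds with $w=\mathbf 1$. The same is true for every compartmental matrix, that is, a matrix with nonnegative off-diagonal entries and $\mathbf 1^\top A\le0$.
- If $-A$ is the Laplacian of a strongly connected directed graph, then (2) holds with a positive left null vector $w$.
- If $A$ is Hurwitz with nonnegative off-diagonal entries, then (2) holds with $w^\top=-\mathbf 1^\top A^{-1}$.

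## III. Comparison of Output Controllability Gramians

Fix an output direction $y$. We first show that the contribution of each node to $y^\top W(p,T)y$ satisfies a mean-value inequality outside the support of $y$. Consequently, moving budget from such a node to its neighbors cannot decrease this quadratic form. We then choose these moves to compare two allocations.

### A. A Mean-Value Inequality

Suppose for now that all inequalities in (2) are strict. Then $d_i:=-a_{ii}>0$. The matrix $Q$ defined by
$$
Q_{ii}:=0,\qquad Q_{ij}:=\frac{w_j|a_{ji}|}{w_id_i}\quad(j\ne i)
$$
is nonnegative, and its row sums are less than one. The next lemma is related to the cutset estimate in [7, Theorem 3].

**Lemma 1.** *Suppose that (2) holds strictly. For $y\in\mathbb R^m$ and $T>0$, define*
$$
z(t):=\mathrm e^{A^\top t}C^\top y,\qquad F_i:=w_i^{-2}\int_0^Tz_i(t)^2\,\mathrm dt.
$$
*Then $y^\top W(p,T)y=\sum_iw_i^2p_iF_i$. Moreover, $F_i\le(QF)_i$ whenever $(C^\top y)_i=0$.*

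*Proof.* The identity follows from (1). Put $\varphi_i:=z_i/w_i$. Since $2|\varphi_i\varphi_j|\le\varphi_i^2+\varphi_j^2$,
$$
\frac{2z_i(A^\top z)_i}{w_i^2}
\le-2d_i\varphi_i^2+d_i\sum_jQ_{ij}(\varphi_i^2+\varphi_j^2)
\le d_i\Big(\sum_jQ_{ij}\varphi_j^2-\varphi_i^2\Big).
$$
If $z_i(0)=0$, then
$$
\int_0^Tz_i(A^\top z)_i\,\mathrm dt\ge0, \tag{3}
$$
because this integral equals $z_i(T)^2/2$. Integrating the preceding estimate proves the claim. $\square$

### B. Sweeping an Allocation

We now perform partial balayage with a decreasing density bound and record the order in which the targets saturate.

**Lemma 2.** *Let $Q$ be a nonnegative $n\times n$ matrix with row sums less than one. Let $\alpha\in\mathbb R^n_+$ and $\beta\in\mathbb R^m_{>0}$. There is an ordering $s_1,\dots,s_m$ of $S$ with the following property. Put*
$$
H_k:=(V\setminus S)\cup\{s_1,\dots,s_k\}\qquad(0\le k\le m). \tag{4}
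$$
*For $1\le k\le m$, every $F\in\mathbb R^n_+$ with $F\le QF$ on $H_{k-1}$ satisfies*
$$
\alpha^\top F\le\frac{\alpha(H_k)}{\beta(H_k)}\,\beta^\top F.
$$
*There is also $\alpha^\sharp\in\mathbb R^m_+$ with $\alpha^\sharp(S)\le\alpha(V)$ such that $\alpha^\top F\le(\alpha^\sharp)^\top F$ whenever $F\le QF$ on $H_0$.*

*Proof.* For $H\subseteq V$ and $\tau\ge0$, define $v=v^{H,\tau}$ and $\nu=\nu^{H,\tau}$ by
$$
v_H=(I-Q_{HH}^\top)^{-1}(\alpha-\tau\beta)_H,\qquad v_{V\setminus H}=0,\qquad \nu=\alpha-(I-Q^\top)v.
$$
The inverse exists and is nonnegative by the Neumann series. The vector $v$ is the only vector supported on $H$ for which $\nu=\tau\beta$ on $H$.

If $v\ge0$, we have three facts.

(a) If $F\le QF$ on $H$, then $\alpha^\top F=\nu^\top F+v^\top(I-Q)F\le\nu^\top F$.

(b) If $H'\supseteq H$, then
$$
\nu(H')=\alpha(H')-\sum_{i\in H}v_i\Big(1-\sum_{j\in H'}Q_{ij}\Big)\le\alpha(H').
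$$

(c) Outside $H$, we have $\nu=\alpha+Q^\top v\ge0$.

Call $(H,\tau)$ *admissible* if $v\ge0$ and $\nu\le\tau\beta$ on $V$.

Since $\beta=0$ on $H_0$, the vector $v^{H_0,\tau}$ is nonnegative and independent of $\tau$. The vector $\alpha^\sharp:=\nu^{H_0,\tau}$ is supported on $S$, and (a)–(c) give its stated properties. Since $\beta>0$ on $S$, the pair $(H_0,\tau_0)$ is admissible for a sufficiently large $\tau_0$.

Suppose that $(H_{k-1},\tau_{k-1})$ is admissible, where $k\le m$. Decreasing $\tau$ does not decrease any entry of $v^{H_{k-1},\tau}$, so this vector is nonnegative for $0\le\tau\le\tau_{k-1}$. The continuous function
$$
\tau\mapsto\max_{j\notin H_{k-1}}\big(\nu_j^{H_{k-1},\tau}-\tau\beta_j\big)
$$
is nonpositive at $\tau_{k-1}$, and it is nonnegative at $0$ by (c). Choose a zero $\tau_k\in[0,\tau_{k-1}]$, and let $s_k$ attain the maximum there.

The pair $(H_{k-1},\tau_k)$ is admissible, and its vector $\nu$ equals $\tau_k\beta$ on all of $H_k$. By uniqueness, $v^{H_k,\tau_k}=v^{H_{k-1},\tau_k}$. Thus $(H_k,\tau_k)$ is admissible, and the induction continues.

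Finally, apply (a) and (b) to $(H_{k-1},\tau_k)$. For $F$ as in the statement,
$$
\alpha^\top F\le\tau_k\beta^\top F,\qquad \tau_k\beta(H_k)=\nu(H_k)\le\alpha(H_k).
$$
These two inequalities prove the lemma. $\square$

### C. The Comparison Theorem

**Theorem 1 (Horizon-uniform comparison).** *Suppose that Assumption 1 holds. Let $p\in\mathbb R^n_+$ and $q\in\mathbb R^m_{>0}$. There is an ordering $s_1,\dots,s_m$ of the targets, independent of $T$, for which the following holds. With $H_k$ as in (4), put*
$$
\rho_k:=\frac{\sum_{i\in H_k}w_i^2p_i}{\sum_{i\in H_k}w_i^2q_i}.
$$
*Then, for every $T>0$ and $1\le k\le m$,*
$$
y^\top W(p,T)y\le\rho_k\,y^\top W(q,T)y\quad\text{if }y_{s_1}=\dots=y_{s_{k-1}}=0, \tag{5}
$$
*and hence*
$$
\lambda_k\big(W(q,T)^{-1}W(p,T)\big)\le\rho_k. \tag{6}
$$
*Moreover, there is $p^\sharp\in\mathbb R^m_+$ such that*
$$
\sum_iw_i^2p_i^\sharp\le\sum_iw_i^2p_i,\qquad W(p,T)\preceq W(p^\sharp,T)\quad\text{for all }T>0. \tag{7}
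$$

*Proof.* First suppose that (2) holds strictly. Apply Lemma 2 with $\alpha_i=w_i^2p_i$ and $\beta_i=w_i^2q_i$. These data do not depend on $T$. If $y$ is as in (5), then $C^\top y$ vanishes on $H_{k-1}$. Lemma 1 gives $F\le QF$ there, and Lemma 2 gives (5). For arbitrary $y$, the vector $C^\top y$ vanishes on $H_0$. Thus (7) holds with $p_i^\sharp=\alpha_i^\sharp/w_i^2$.

In general, $A-\varepsilon I$ satisfies (2) strictly for every $\varepsilon>0$. There are finitely many orderings, and the vectors $p^\sharp$ are bounded. Choose a sequence $\varepsilon\downarrow0$ along which the ordering is constant and $p^\sharp$ converges. For each $T$, the Gramian is continuous in $A$, so (5) and (7) pass to the limit.

Inequality (5) holds on a subspace of codimension $k-1$. The Courant–Fischer theorem for the quotient $y^\top W(p,T)y/y^\top W(q,T)y$ therefore gives (6). $\square$

Once the weights $w$ are fixed, the network enters (6) only through the ordering.

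**Remark 1 (Higher-order nodes).** Theorem 1 also holds for heterogeneous passive nodes coupled through $A$. Suppose that
$$
\dot\zeta_i=G_i\zeta_i+b_i\big((Ax)_i+\sqrt{p_i}\,u_i\big),\qquad x_i=c_i^\top\zeta_i,
$$
where $c_i\ne0$ and some $P_i\succ O$ satisfies $G_iP_i+P_iG_i^\top\preceq O$ and $P_ic_i=b_i$. The output Gramian has the quadratic form $\sum_ip_i\int_0^Tz_i^2\,\mathrm dt$, where
$$
\dot\eta_i=G_i^\top\eta_i+c_i(A^\top z)_i,\qquad z_i=b_i^\top\eta_i,\qquad \eta_i(0)=c_i(C^\top y)_i.
$$
Since $\frac{\mathrm d}{\mathrm dt}\eta_i^\top P_i\eta_i\le2z_i(A^\top z)_i$, inequality (3) still holds when $(C^\top y)_i=0$. Also $b_i^\top c_i>0$, so $W(q,T)\succ O$. The rest of the proof is unchanged.

### D. Sharpness

The ratios $\rho_k$ are approached on paths whose segments relax on widely separated time scales.

**Theorem 2.** *Let $m\ge2$ and $w_1,\dots,w_m>0$. There are networks $A_N$, horizons $T_N$, and nonsingular $m\times m$ matrices $Z_N$ such that, for every $p\in\mathbb R^m$,*
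$$
\lim_{N\to\infty}Z_N^\top W(p,T_N)Z_N=\operatorname{diag}\Big(\sum_{i\le k}w_i^2p_i\Big)_{k=1}^m. \tag{8}
$$
*Here $A_N=-\operatorname{diag}(w)^{-1}L_N$, where $L_N$ is the Laplacian of an undirected weighted path and $w$ is a positive extension of the given weights. In particular, $A_N$ satisfies (2). If the given weights equal one, we can take $w=\mathbf 1$.*

*Proof.* *Step 1: the network.* Let $N>\max_kw_k$ be an integer. Place target $k$ in a cluster of total weight $N^k$. If $w_k=1$, do so by adding $N^k-1$ non-target nodes of weight one. Otherwise, add one node of weight $N^k-w_k$. Join each cluster into a path with edge weights $R$. Then join consecutive clusters end to end by edges of weight one. Write the resulting Laplacian as $RL_{\rm in}+L_{\rm out}$, and put
$$
\Omega:=\operatorname{diag}(w),\qquad A:=-\Omega^{-1}(RL_{\rm in}+L_{\rm out}).
$$

Let the columns of $J\in\mathbb R^{n\times m}$ be the cluster indicators. Then $CJ=I$ and $D:=J^\top\Omega J=\operatorname{diag}(N,\dots,N^m)$. The matrix $L:=J^\top L_{\rm out}J$ is the Laplacian of the unweighted path on $m$ nodes.

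*Step 2: the limit $R\to\infty$.* Let $E_0,E_1\succeq O$, and let the columns of $U$ be an orthonormal basis of $\operatorname{Ker}E_0$. Block inversion gives
$$
(I+RE_0+E_1)^{-1}\to U(I+U^\top E_1U)^{-1}U^\top.
$$
For $t>0$, apply the continuous function $x\mapsto\mathrm e^{-t(1/x-1)}$ on $[0,1]$, with value zero at $x=0$. We obtain
$$
\mathrm e^{-t(RE_0+E_1)}\to U\mathrm e^{-tU^\top E_1U}U^\top.
$$
Take $E_0=\Omega^{-1/2}L_{\rm in}\Omega^{-1/2}$, $E_1=\Omega^{-1/2}L_{\rm out}\Omega^{-1/2}$, and $U=\Omega^{1/2}JD^{-1/2}$. Since $A^\top=-\Omega^{1/2}(RE_0+E_1)\Omega^{-1/2}$,
$$
\mathrm e^{A^\top t}C^\top\to\Omega J\,\mathrm e^{-D^{-1}Lt}D^{-1}. \tag{9}
$$
For fixed $N$, the left side is bounded uniformly in $R$ and $t$. We may therefore take this limit inside (1).

*Step 3: the modes of $D^{-1}L$.* Fix $k<m$. In the matrix $L-xN^{-k}D$, divide each row $j>k$ by $N^{j-k}$. As $N\to\infty$, the result converges to a matrix $M(x)$, locally uniformly in $x$. The first $k$ rows of $M(x)$ are those of $L-xe_ke_k^\top$, and row $j>k$ is $-xe_j^\top$. All proper leading principal minors of $L$ equal one, so
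$$
\det M(x)=(-x)^{m-k}(1-x).
$$
The zero at $x=1$ is simple, and $\operatorname{Ker}M(1)$ is spanned by $e_1+\dots+e_k$. The sign change at $x=1$ gives real zeros $x_N\to1$ of the approximating determinants. Every limit point of the corresponding unit null vectors lies in $\operatorname{Ker}M(1)$. Hence $D^{-1}L$ has eigenpairs $(\theta_k,\xi_k)$ with
$$
N^k\theta_k\to1,\qquad \xi_k\to e_1+\dots+e_k\qquad(k<m).
$$
The last eigenpair is $(\theta_m,\xi_m)=(0,\mathbf 1)$.

*Step 4: scaling.* Put $T_N:=N^m$ and $\gamma_{kl}:=\int_0^{T_N}\mathrm e^{-(\theta_k+\theta_l)t}\,\mathrm dt$. Then $\gamma_{kk}\sim N^k/2$ for $k<m$, and $\gamma_{mm}=N^m$. For $k<l$, we have $\gamma_{kl}\le1/\theta_k$, so $\gamma_{kl}/\sqrt{\gamma_{kk}\gamma_{ll}}\to0$.

Let $Z_N$ have columns $D\xi_k/\sqrt{\gamma_{kk}}$. It is nonsingular for large $N$. By (9), as $R\to\infty$ the $(k,l)$ entry of $Z_N^\top W(p,T_N)Z_N$ tends to
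$$
\frac{\gamma_{kl}}{\sqrt{\gamma_{kk}\gamma_{ll}}}\sum_{i=1}^mw_i^2p_i(\xi_k)_i(\xi_l)_i.
$$
Choose $R=R(N)$ so that the error in each entry is at most $1/N$ for $p=e_1,\dots,e_m$. Letting $N\to\infty$ and using linearity in $p$ proves (8). $\square$

The targets can be placed along the path in any order. Theorems 1 and 2 therefore give an exact formula. For fixed $p\in\mathbb R^m_+$, $q\in\mathbb R^m_{>0}$, and target weights,
$$
\sup_{A,T}\frac{\det W(p,T)}{\det W(q,T)}=\max_{\text{orderings}}\ \prod_{k=1}^m\rho_k, \tag{10}
$$
where $A$ ranges over networks of all sizes that satisfy Assumption 1 with these target weights.

## IV. Performance of Uniform and Target-Only Allocations

### A. Uniform Actuation of the Targets

When $w=\mathbf 1$, (7) shows that every allocation in $\Delta_n$ is dominated in the Loewner order, at all horizons, by one allocation in $\Delta_m$. The target VCS and AECS thus remain optimal when all nodes are available for actuation. The next theorem bounds their advantage over $\bar p$.

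**Theorem 3.** *Suppose that Assumption 1 holds with $w=\mathbf 1$. For every $T>0$, $p\in\Delta_n$, and $1\le k\le m$,*
$$
\lambda_k\big(W(\bar p,T)^{-1}W(p,T)\big)\le\frac mk, \tag{11}
$$
*and hence*
$$
\det W(p,T)\le\frac{m^m}{m!}\det W(\bar p,T)<\det W(\mathrm e\,\bar p,T). \tag{12}
$$
*More generally, let $q\in\Delta_m$ have ordered entries $0<q_{(1)}\le\dots\le q_{(m)}$. Over all such networks, all $T>0$, and all $p\in\Delta_n$,*
$$
\sup\frac{\det W(p,T)}{\det W(q,T)}=\prod_{k=1}^m\frac1{q_{(1)}+\dots+q_{(k)}}. \tag{13}
$$
*The right side is minimized only by $q=\bar p$. The supremum in (13) is approached on undirected weighted paths, and so are all the bounds in (11) simultaneously.*

*Proof.* In Theorem 1, we have $p(H_k)\le1$ and $q(H_k)\ge q_{(1)}+\dots+q_{(k)}$. Thus (6) gives (11) and the upper bound in (13). Multiplying (11) over $k$ and using $m^m/m!<\mathrm e^m$ gives (12).

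For sharpness, the case $m=1$ is immediate. For $m\ge2$, label the targets so that $q_1\le\dots\le q_m$, and apply Theorem 2 with unit weights and $p=e_1$. The $k$th generalized eigenvalue tends to $1/(q_1+\dots+q_k)$.

Finally, $q_{(1)}+\dots+q_{(k)}\le k/m$, and the inequality for $k=1$ is strict unless $q=\bar p$. $\square$

Since $(m^m/m!)^{1/m}\to\mathrm e$, the budget factor $\mathrm e$ in (12) cannot be replaced by a smaller constant independent of $m$.

The theorem also applies to discrete actuator selection. If $m$ identical actuators may be placed anywhere in the network, then putting one on each target gives a Gramian determinant within the factor $m^m/m!$ of the best placement.

The eigenvalue bounds have two consequences for control energy.

**Corollary 1.** *Under the assumptions of Theorem 3, let $p\in\Delta_n$ satisfy $W(p,T)\succ O$. Then*
$$
\frac1m\operatorname{tr}\big(W(\bar p,T)W(p,T)^{-1}\big)\ge\frac{m+1}{2m}, \tag{14}
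$$
*and, for $1\le k\le m$,*
$$
\sum_{j=k}^m\lambda_j\big(W(\bar p,T)^{-1}\big)\le\frac mk\,g_T(p). \tag{15}
$$

*Proof.* Summing the reciprocals in (11) gives (14).

By (5), the quadratic form of $W(p,T)$ is at most $m/k$ times that of $W(\bar p,T)$ on a subspace of codimension $k-1$. Let $j\le m-k+1$. Intersect this subspace with the span of eigenvectors for the $j+k-1$ smallest eigenvalues of $W(\bar p,T)$. The intersection has dimension at least $j$, so Courant–Fischer gives
$$
\lambda_j\big(W(p,T)^{-1}\big)\ge\frac km\,\lambda_{j+k-1}\big(W(\bar p,T)^{-1}\big).
$$
Summing over $j$ gives (15). $\square$

To interpret (14), draw a goal $W(\bar p,T)^{1/2}\xi$ with $\xi$ uniform on the unit sphere. Uniform actuation reaches it with energy one, and every allocation needs mean energy greater than one half. Inequality (15) says that uniform actuation is within the factor $m/k$ of the optimal AECS value once its $k-1$ most expensive directions are omitted.

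**Remark 2 (Directed networks).** For general weights in Assumption 1, put $\kappa:=\max_{i\in S}w_i/\min_{i\in S}w_i$. For $p\in\Delta_m$, Theorem 1 gives (11) with $\kappa^2m/k$ on the right. The budget factor is then at most $\mathrm e\kappa^2$ at every horizon, and it involves only the weights of the targets.

Some dependence on $\kappa$ is necessary. For target weights $(\kappa,1,\dots,1)$, Theorem 2 gives strongly connected directed Laplacian networks on which $\det W(e_1,T)/\det W(\bar p,T)$ approaches
$$
\prod_{k=1}^m\frac{m\kappa^2}{\kappa^2+k-1}.
$$
As $\kappa\to\infty$, this tends to the trivial bound $m^m$.

### B. The Reduced VCS

**Corollary 2.** *Let $-A$ be an undirected Laplacian. For any target set and any $T>0$, a target VCS $p^*$ and the reduced VCS $\hat p$ satisfy*
$$
0\le f_T(\hat p)-f_T(p^*)\le\log\frac{m^m}{m!}<m.
$$
*The constant $\log(m^m/m!)$ is best possible for each $m$.*

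*Proof.* The full-state VCS of a symmetric system matrix is unique and uniform at every horizon [10, Theorem 2]. Since $A_{11}$ is symmetric, $\hat p=\bar p$. The bound follows from (12). It is sharp by Theorem 3, whose extremal allocation $e_1$ belongs to $\Delta_m$. $\square$

This guarantee holds even when the two allocations are far apart. On the networks of Theorem 2 with unit weights, the scaled determinant converges uniformly on $\Delta_m$ to $\prod_k(p_1+\dots+p_k)$. The only maximizer of this product is $e_1$. Thus the target VCS tends to $e_1$ while the reduced VCS stays uniform.

### C. The Reduced AECS

No guarantee independent of $m$ is possible for average energy.

**Proposition 1.** *Let $m\ge2$ and $A_{11}=-\operatorname{diag}(d_1,\dots,d_m)$ with $d_i>0$. Let $q(T)\in\Delta_m$ be any allocation determined by $A_{11}$ and $T$. Over all connected undirected Laplacian networks with this target block and all horizons,*
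$$
\sup\frac{g_T(q(T))}{\min_{\Delta_m}g_T}\ \ge\ \limsup_{T\to\infty}\frac1{\min_iq_i(T)}\ \ge\ m. \tag{16}
$$
*For the reduced AECS with $m=2$, this supremum is at least $1+\sqrt{d_1/d_2}$, which can be arbitrarily large.*

*Proof.* Choose an index $j$ and horizons tending to infinity along which $1/q_j(T)$ converges to the upper limit in (16). Attach each target $i$, by one edge of weight $d_i$, to its own connected set of non-target nodes. Let the resulting component have $n_i$ nodes, where $n_j=N$ and $n_i=2$ for $i\ne j$. Then
$$
W(p,T)=\operatorname{diag}\big(p_i\omega_i(T)\big),\qquad \omega_i(T)/T\to n_i^{-2},
$$
because $(\mathrm e^{At})_{ii}\to1/n_i$. By Cauchy–Schwarz, $\min_{\Delta_m}g_T=(\sum_i\omega_i^{-1/2})^2$. Therefore
$$
\frac{g_T(q(T))}{\min_{\Delta_m}g_T}\ge\frac1{q_j(T)}\left(\frac{N^2}{(N+2m-2)^2}+o(1)\right).
$$
Let $T\to\infty$ along the chosen horizons, and then let $N\to\infty$. For fixed $N$ and $T$, we can connect the components by arbitrarily weak edges between non-target nodes. This preserves $A_{11}$, and it preserves the lower bound in the limit of weak edges by continuity of the Gramians. Thus (16) holds.

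The reduced AECS has entries proportional to $\sqrt{d_i/(1-\mathrm e^{-2d_iT})}$. For $m=2$, we get $1/q_2(T)\to1+\sqrt{d_1/d_2}$. $\square$

The uniform allocation always has ratio at most $m$, since $W(p,T)\preceq mW(\bar p,T)$ on $\Delta_m$. It is therefore worst-case optimal among target-only rules for average energy as well.

On the directed brain networks studied in [1], the reduced AECS was closer to its exact counterpart than the reduced VCS at long horizons. Corollary 2 and Proposition 1 show that for worst-case objective values on undirected networks, the comparison is reversed.

## V. Infinite-Horizon Target Scores

In this section, either $A$ or $A^\top$ satisfies Assumption 1. If $-A$ is any directed Laplacian, then $A^\top$ satisfies it with $w=\mathbf 1$. No connectivity is required.

### A. Convergence for Diagonally Dominant Networks

Put $\Omega=\operatorname{diag}(w)$. One of $\Omega^{-1}A\Omega$ and $\Omega^{-1}A^\top\Omega$, which we denote by $\tilde A$, satisfies $\tilde a_{ii}+\sum_{j\ne i}|\tilde a_{ij}|\le0$ for every $i$. Hence $\|\mathrm e^{\tilde At}\|_\infty\le1$. By Gershgorin's theorem, each nonzero eigenvalue has negative real part. By boundedness, a zero eigenvalue is semisimple. Thus, for some matrix $\Pi$ and some $\gamma>0$,
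$$
\mathrm e^{At}=\Pi+O(\mathrm e^{-\gamma t}). \tag{17}
$$

Exponentially small terms could still determine the optimizer if the larger terms failed to distinguish allocations. A maximum principle on pairs of nodes excludes this.

**Lemma 3.** *Suppose that $A$ or $A^\top$ satisfies Assumption 1. There is $c>0$ such that*
$$
\|W(\delta,T)\|_{\rm F}\ge c\|\delta\|
$$
*for all sufficiently large $T$ and all $\delta\in\mathbb R^m$.*

*Proof.* Let $K(t)$ be the $m\times m$ matrix with entries $((\mathrm e^{At})_{ij})^2$ for $i,j\in S$. The diagonal of $W(\delta,T)$ is $\big(\int_0^TK(t)\,\mathrm dt\big)\delta$. Put $\mathcal K(\sigma):=\int_0^\infty\mathrm e^{-\sigma t}K(t)\,\mathrm dt$. By (17), $K$ is a constant plus an exponentially decaying term, so
$$
\int_0^TK(t)\,\mathrm dt=\mathcal K(1/T)+O(1/T).
$$
It suffices to show that $\mathcal K(\sigma)$ has a uniformly bounded inverse for $0<\sigma\le1$.

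Replacing $A$ by $\tilde A$ changes $\mathcal K$ by a fixed diagonal similarity and possibly a transposition. We may therefore assume $A=\tilde A$. The matrix $M:=A\otimes I+I\otimes A$ then satisfies $M_{aa}+\sum_{b\ne a}|M_{ab}|\le0$ for all $a$. Moreover, $\mathcal K(\sigma)$ is the principal submatrix of $(\sigma I-M)^{-1}$ indexed by $\Sigma:=\{(i,i):i\in S\}$.

Regard $\delta$ as a vector supported on $\Sigma$, and let $z=(\sigma I-M)^{-1}\delta$. If $|z_a|=\|z\|_\infty$ for some $a\notin\Sigma$, then
$$
(\sigma-M_{aa})|z_a|\le\sum_{b\ne a}|M_{ab}||z_b|\le-M_{aa}|z_a|,
$$
which forces $z=0$. Hence the maximum is always attained on $\Sigma$, and
$$
\|\delta\|_\infty\le(1+\|M\|_\infty)\|z\|_\infty=(1+\|M\|_\infty)\|\mathcal K(\sigma)\delta\|_\infty.
$$
This is the required bound. $\square$

**Theorem 4.** *Suppose that $A$ or $A^\top$ satisfies Assumption 1. For every target set, the target VCS and the target AECS are unique for all sufficiently large $T$, and each converges as $T\to\infty$.*

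*Proof.* Let $h(X)$ denote either $-\log\det X$ or $\operatorname{tr}X^{-1}$, extended by $+\infty$ outside the positive definite cone. Throughout, $T$ is large, and constants may depend on the network. By (17), there are linear maps $X_0$ and $X_1$ such that
$$
W(p,T)=\widetilde W(p,T)+O(\mathrm e^{-\gamma T}\|p\|),\qquad \widetilde W(p,T):=TX_0(p)+X_1(p).
$$
Lemma 3 holds for $\widetilde W$ as well, with a smaller constant.

For $X\succ O$ and symmetric $E$, the second derivatives of the two objectives in direction $E$ are
$$
\|X^{-1/2}EX^{-1/2}\|_{\rm F}^2\ge\frac{\|E\|_{\rm F}^2}{\|X\|^2},\qquad
2\|X^{-1/2}EX^{-1}\|_{\rm F}^2\ge\frac{2\|E\|_{\rm F}^2}{\|X\|^3}.
$$
Both $W$ and $\widetilde W$ have norm $O(T)$ on $\Delta_m$. By Lemma 3, $h(W(\cdot,T))$ and $h(\widetilde W(\cdot,T))$ are strongly convex on their domains in $\Delta_m$, with modulus at least $cT^{-3}$. At $\bar p$, both matrices dominate $W(\bar p,1)/2$. The two problems therefore have unique minimizers $p_T$ and $\tilde p_T$, and their minimum values are bounded above independently of $T$.

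This upper bound and the norm bound $O(T)$ imply that the smallest eigenvalues of $W(p_T,T)$ and $\widetilde W(\tilde p_T,T)$ are at least $cT^{-m}$. At each of $p_T$ and $\tilde p_T$, both matrices are consequently positive definite, and their objective values differ by $O(T^{2m}\mathrm e^{-\gamma T})$. Optimality of $p_T$ gives
$$
h(\widetilde W(p_T,T))-h(\widetilde W(\tilde p_T,T))=O(T^{2m}\mathrm e^{-\gamma T}).
$$
By strong convexity,
$$
\|p_T-\tilde p_T\|^2=O(T^{2m+3}\mathrm e^{-\gamma T}). \tag{18}
$$

The point $\tilde p_T$ maximizes $\det\widetilde W$, or minimizes $\operatorname{tr}\widetilde W^{-1}$, subject to $p\in\Delta_m$ and $\widetilde W\succ O$. These objectives and constraints are semialgebraic in $(p,T)$. By the Tarski–Seidenberg theorem, $T\mapsto\tilde p_T$ is semialgebraic. A real semialgebraic function on a half-line is eventually monotone [15]. Each coordinate of $\tilde p_T$ is bounded, so it converges. By (18), $p_T$ has the same limit. $\square$

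The case $m=n$ shows that, for this class of networks, full-state scores converge without the uniqueness hypothesis of [11, Theorems 2 and 3].

### B. Nonconvergence for Unstable Networks

In both examples below, $n=3$, $S=\{1,2\}$, and $\chi(T):=\cos2T+\sin2T$. We use
$$
\int_0^T\mathrm e^{2t}\cos^2t\,\mathrm dt=\frac{2+\chi}{8}\mathrm e^{2T}+O(1),\qquad
\int_0^T\mathrm e^{2t}\sin^2t\,\mathrm dt=\frac{2-\chi}{8}\mathrm e^{2T}+O(1).
$$

**Example 1 (A target VCS with no limit).** Let
$$
A=\begin{pmatrix}1&1&1\\0&0&0\\-1&1&1\end{pmatrix},\qquad\text{so that}\qquad
C\mathrm e^{At}C^\top=\begin{pmatrix}\mathrm e^t\cos t&\mathrm e^t\sin t\\0&1\end{pmatrix}.
$$
Uniformly on $\Delta_2$,
$$
\frac{8\det W(p,T)}{T\mathrm e^{2T}}=p_2\big((2+\chi)p_1+(2-\chi)p_2\big)+O(1/T).
$$
Along $T=k\pi$, the limit is $p_2(3-2p_2)$, and the target VCS tends to $(1/4,3/4)$. Along $T=k\pi+\pi/2$, the limit is $p_2(1+2p_2)$, and the target VCS tends to $(0,1)$.

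**Example 2 (A target AECS with no limit).** Let
$$
A=\begin{pmatrix}1&0&1\\0&1&0\\-1&0&1\end{pmatrix}.
$$
Then $C\mathrm e^{At}C^\top=\operatorname{diag}(\mathrm e^t\cos t,\mathrm e^t)$, so the Gramian is diagonal. The target AECS satisfies $p_1/p_2=2/\sqrt{2+\chi(T)}+o(1)$, which has no limit.

## VI. Conclusions

### A. Summary

Under weighted column diagonal dominance, partial sums of two allocations bound the generalized eigenvalues of their target Gramians at all horizons. For undirected Laplacian and compartmental networks, uniform actuation of the targets is volumetrically optimal up to a budget factor $\mathrm e$, and this constant is sharp. On undirected Laplacian networks, the reduced VCS inherits this guarantee, while the reduced AECS can have an arbitrarily large loss. Infinite-horizon target scores exist on all Laplacian networks, but they need not exist for unstable systems.

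### B. Future Work

The extremal paths in Theorem 2 use widely separated time scales. Smaller constants may hold when the edge weights or the number of non-target nodes are restricted. Our comparison argument also uses the fact that each output is the state of one node, and it does not cover aggregated outputs. Finally, Theorem 4 gives no convergence rate that is uniform over networks.
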